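# An Equivocation Formula for Network De-anonymization from Gaussian Graph Signals with Diffuse Correlations

Claude

*Autonomous unpublished manuscript*

***Abstract*—An attacker who holds a labeled reference graph observes $M$ filtered signals on an anonymized copy of it. We determine, up to $o(N\log N)$, the entropy that remains in the $N$ node identities. The graph and the filter are deterministic, the signals are i.i.d. Gaussian, and $M$ is at least of order $\log N$. The covariance must be well conditioned, and its off-diagonal energy must be $O(N\log N/M)$ and not concentrated on large entries or eigenvalues. The remaining entropy is then the maximum of an explicit supermodular function of a node set. When the maximizer is stable, no attack identifies more than $o(N)$ nodes outside it, while an exhaustive search matches the nodes inside it up to approximate symmetries. For homogeneous graphs, the transition occurs at $2\log N/\log(\mathrm{AM}/\mathrm{GM})$ signals, where AM and GM are the arithmetic and geometric means of the power spectrum. For dense Erdős–Rényi graphs with an opinion-dynamics filter and an edge-sampled reference, we obtain the sharp threshold for perfect de-anonymization.**

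***Index terms*—** Network de-anonymization, graph signal processing, covariance alignment, equivocation, sharp thresholds.

## I. Introduction

Removing the names from a network does not protect its members if its topology can be aligned with a labeled graph [1], [2]. A data holder may therefore withhold the edges and release only measurements taken at the nodes. Liu, Scaglione, and Peisert [3] showed that such measurements can also be aligned with a reference, and called this task graph-signal-to-graph matching (GS2GM).

Their analysis gives sufficient conditions for particular attacks. A data holder needs a statement about all attacks: for this network and this filter, how many signals can be released, and which members are exposed beyond that number? We answer both questions to leading order for Gaussian signals whose correlations are spread over many node pairs and many graph frequencies.

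### A. Related Work

The attack in [3] builds on the spectral method of [4]. It needs spectral gaps, a positive assignment margin, and the order of the frequency responses. Treating gaps and margin as constants, [3] obtains sufficient sample sizes of order $N\log N$ for hidden excitations, and from $\log N$ to $N$ for observed excitations, depending on the sparsity of the filter. It gives no converse.

Han, Rigollet, and Stepaniants [5] found the minimax rate for aligning Gaussian covariances. With a known covariance, the squared Frobenius error is of order $N\log N/M$. This is a worst-case statement up to constants. The transitions studied here occur when the whole off-diagonal energy has that order, so the rate cannot locate them.

Sharp constants are known for correlated random graphs [6], [7] and for Gaussian databases of independent objects [8], [9]. Wang and Hu [9] express multi-database thresholds through log-determinants and show that a family of $N^{o(N)}$ candidate laws is as good as a known law. The closest result in spirit is that of Lee, Pernice, Rajaraman, and Zadik [10], who describe the recoverable part of any weakly dense planted subgraph by a variational formula; see also [11]. The graph models in these works have independent noise on the node pairs. In GS2GM, the sample covariance may have rank $O(\log N)$, and the answer depends on its entries jointly.

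Our proofs adapt four known ideas:

- the rotation argument for Gaussian extremality [12];
- the slow variation of information increments [13];
- conditioning on a maximal set to leave a spread distribution [14];
- estimating assignment scores from a small random sample [15].

### B. Our Contributions

- Under Assumption 1, we prove a formula for the conditional entropy of the hidden labeling, with or without seeds (Theorem 1). It needs no random graph model or spectral gap.
- When its maximizer is stable, we show that this set separates the exposed nodes from the anonymous ones (Theorem 2). Identifying individual nodes also requires an asymmetry condition. The result tolerates $N^{o(N)}$ candidate filters and a model error of $o(N\log N)$ in relative entropy.
- For homogeneous graphs and $M$ of order $\log N$, we derive closed-form thresholds for hidden and for observed excitations (Propositions 1 and 2).
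- For dense Erdős–Rényi graphs, the filter $(I+\zeta L)^{-1}$, and an edge-sampled reference, we find the sharp threshold for perfect de-anonymization (Theorem 3). Edge-sampled references are treated only by simulation in [3].

The results are information-theoretic. Our attack is not computationally efficient.

### C. Organization and Notations

Sections II and III give the model and the problems. Section IV contains the general results, Sections V and VI apply them, and Section VII concludes. Proofs are in the appendices.

Logarithms are natural, limits are taken as $N\to\infty$, and $[N]=\{1,\dots,N\}$. We write $\Gamma_K=\mathcal N(0,K)$, KL for relative entropy, and $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$. An $rN\times rN$ matrix $X$ has $r\times r$ blocks $X_{ij}$. For $T\subseteq[N]$, $X[T]$ is the principal submatrix on $T$, and $X_T$ is $X$ with the blocks outside $T\times T$ set to zero. For a permutation $\pi$, we define $X^\pi$ by $(X^\pi)_{\pi(i)\pi(j)}=X_{ij}$, and $\pi_T$ is the restriction of $\pi$ to $T$.

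## II. System Model

### A. Graph Signal Model

Let $L$ be the Laplacian of the network in the reference labeling, and let $\mathcal H=h(L)$ be a filter with frequency responses $\tilde h_1,\dots,\tilde h_N$. The signals are

$$z_m=\mathcal Hx_m+w_m,\qquad m=1,\dots,M,$$

where all $x_m\sim\Gamma_I$ and $w_m\sim\Gamma_{\nu^2I}$ are independent. Each node reports $r\in\{1,2\}$ numbers per signal, as specified in Section III. The reports form i.i.d. vectors $u_m\sim\Gamma_C$ in $\mathbb R^{rN}$.

An independent uniform permutation $\sigma$ moves the report of node $i$ to position $\sigma(i)$. The attacker sees $Y=(y_1,\dots,y_M)$, where $y_m\sim\Gamma_{C^\sigma}$ given $\sigma$. We write $Y_m$ for the first $m$ signals.

### B. Diffuse Correlations

Let $D$ be the block-diagonal part of $C$, and define $B$ by

$$C=D+\theta B,\qquad \theta=\sqrt{\log N/M}.$$

Call a collection of symmetric matrices *tame* if, for each $\epsilon>0$, there is an $a$ such that, for large $N$, every member is within Frobenius distance $\epsilon\sqrt N$ of a symmetric matrix of spectral norm at most $a$. Tame matrices have squared Frobenius norm $O(N)$. Tameness is preserved by permutations, by the maps $X\mapsto X_T$, by differences, and by averages.

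**Assumption 1.** For some constant $\kappa\ge1$, we have $M\ge\kappa^{-1}\log N$ and:

i. $\kappa^{-1}I\preceq C\preceq\kappa I$.

ii. $B$ is tame.

iii. $\sum_{i,j}\|B_{ij}\|_F^2\,\mathbf 1\{\|B_{ij}\|_F>\epsilon\}=o(N)$ for every $\epsilon>0$.

For example, ii and iii hold if $\|B\|_2=O(1)$ and the entries of $B$ tend to zero uniformly. Both strong filters, with $M\asymp\log N$, and weak filters, with $M$ polynomial in $N$, are allowed.

### C. Impact of Graph Symmetry

Automorphisms prevent identification however many signals are observed. We use a robust form of asymmetry. Let $\mathcal C$ be the attacker's family of candidate covariances $C'=D'+\theta B'$.

**Definition 1.** A set $T^\star$ is *asymmetric* relative to $\mathcal C$ if, for every $\beta>0$, there is an $\epsilon>0$ such that the following holds for large $N$. If $C'\in\mathcal C$, $T\subseteq[N]$, and a permutation $\pi$ satisfy $\|(B'_T)^\pi-B_{T^\star}\|_F^2\le\epsilon N$, then $\pi$ fixes all but $\beta N$ nodes of $T^\star$.

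## III. Problem Statement

We consider the two scenarios of [3], with white Gaussian excitations.

**Problem 1.** Infer $\sigma$ from the filtered signals. Here $r=1$ and $C=\mathcal H^2+\nu^2I$.

**Problem 2.** Infer $\sigma$ from the excitations and the filtered signals. Here $r=2$ and, with coordinates regrouped by node,

$$C=\begin{pmatrix}I&\mathcal H\\ \mathcal H&\mathcal H^2+\nu^2I\end{pmatrix}.$$

We measure privacy by the number of correctly identified nodes and by the *equivocation* $H(\sigma\mid Y)$. Before any signal is released, the equivocation is $\log N!\sim N\log N$.

## IV. Fundamental Limits of GS2GM

### A. Overview

The *type* of node $i$ is $\lfloor\sqrt M\,C_{ii}\rfloor$, taken entrywise. Let $N_i$ be the number of nodes with the same type as $i$. Define

$$w(T)=\sum_{i\in T}\log N_i,\qquad J(T)=\frac12\Big(\sum_{i\in T}\log\det C_{ii}-\log\det C[T]\Big),$$

$$\Psi(T)=w(T^c)-M\big(J([N])-J(T)\big).$$

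Thus $J(T)$ is the total correlation of one signal on $T$. If the types and the identities in $T$ were disclosed, about $w(T^c)$ nats would remain, and each signal could remove at most about $J([N])-J(T)$ of them. So every $T$ gives a lower bound on the equivocation. Our main result is that the best of these bounds is attained.

**Theorem 1.** Under Assumption 1,

$$H(\sigma\mid Y)=\max_{T\subseteq[N]}\Psi(T)+o(N\log N).$$

More generally, $H(\sigma\mid Y,\sigma_W)=\max_{T\supseteq W}\Psi(T)+o(N\log N)$, uniformly over seed sets $W\subseteq[N]$.

*Proof.* See Appendix B. □

Entropy is submodular, so $\Psi$ is supermodular. It can therefore be maximized with polynomially many determinant evaluations [16].

**Remark 1.** Neither ii nor iii can be dropped. Let $\mu$ be a large constant. If $C$ consists of $N/2$ independent pairs with correlation $1/2$ and $M=\mu\log N$, only iii fails. If $C=I+ss^\top/N$ for a balanced sign vector $s$ and $M=\mu N\log N$, only ii fails. In both cases $\max\Psi=o(N\log N)$, but automorphisms force $H(\sigma\mid Y)\ge\log (N/2)!$.

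The main analytic tool is the following dimension-free inequality. It says that samples which barely move the posterior mean of the covariance are close to samples from a single Gaussian.

**Lemma 1.** Let $K$ be a random covariance and $K_0$ a fixed one, both with spectrum in $[\kappa^{-1},\kappa]$. Given $K$, let $y_1,y_2,\dots$ be i.i.d. with law $\Gamma_K$. There is a constant $c_\kappa$ such that, for every $m\ge1$,

$$\mathrm{KL}(P_{Y_m}\|\Gamma_{K_0}^{\otimes m})\le c_\kappa m\Big(\mathbb E\|\mathbb E[K\mid Y_m]-K_0\|_F^2+m^{-1/3}\,\mathbb E\|K-K_0\|_F^2\Big).$$

*Proof.* See Appendix A. □

### B. The Attack

The attack uses the family $\mathcal C$ and constants $\gamma\in(0,1/2)$ and $\delta>0$. Put $m=\lceil(1-\gamma)M\rceil$.

- **Listing.** List all triples $(C',T,\tau)$, with $C'\in\mathcal C$ and $\tau:T\to[N]$, such that the posterior probability of $\sigma_T=\tau$ given $Y_m$, computed under $C'$, is at least $N^{-\delta N}$. Extend each $\tau$ to a permutation $\pi$.
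- **Selection.** Let $\widehat C$ be the sample covariance of the remaining signals. Choose a listed triple that minimizes $\|(B'_T)^\pi-\theta^{-1}\widehat C\|_F$. Output $\widehat\sigma=\pi$ and $\widehat G=(B'_T)^\pi$.

### C. Success Probability Analysis

**Definition 2.** A set $T^\star$ is a *stable core* if, for every $\beta>0$, there is a $c>0$ such that, for large $N$,

$$\Psi(T)\le\Psi(T^\star)-cN\log N\quad\text{whenever }|T\triangle T^\star|\ge\beta N.$$

This excludes ties between substantially different maximizers, such as occur exactly at a threshold.

**Theorem 2.** Let the following conditions hold:

i. $\mathcal C$ has $N^{o(N)}$ members, which satisfy conditions i and ii of Assumption 1 with common constants.

ii. Some $C\in\mathcal C$ satisfies Assumption 1 and has a stable core $T^\star$.

iii. The true law $P$ of $(u_1,\dots,u_M)$, which need not be Gaussian or a product, satisfies $\mathrm{KL}(P\|\Gamma_C^{\otimes M})=o(N\log N)$.

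Fix $\beta,\epsilon>0$. There are $\gamma,\delta$, depending only on $\beta$, $\epsilon$, and the constants in the hypotheses, such that each of the following holds with probability $1-o(1)$.

(a) Any given estimator, even one that knows $P$ and $\sigma_{T^\star}$, identifies fewer than $\beta N$ nodes outside $T^\star$.

(b) The attack satisfies $\|\widehat G-(B_{T^\star})^\sigma\|_F^2\le\epsilon N$.

(c) If $T^\star$ is asymmetric relative to $\mathcal C$, then $\widehat\sigma$ is correct on all but $\beta N$ nodes of $T^\star$.

*Proof.* See Appendix C. □

**Remark 2 (Unknown filters).** Suppose $M\asymp\log N$. There are then $(\log N)^{O(1)}$ types. Since $N^{-1}\sum_i\log(N/N_i)$ is the entropy of the type distribution,

$$w(T)=|T|\log N-O(N\log\log N)\quad\text{for all }T.\tag{1}$$

Suppose the attacker knows only the reference graph and bounds $|\tilde h_k|\le b$ and $1/b\le\nu\le b$. Rounding these parameters to multiples of $M^{-1/2}$ gives a family of size $(\log N)^{O(N)}$. Rounding changes $C$ by $O(M^{-1/2})$ in spectral norm. It therefore costs $O(N)$ in relative entropy, preserves Assumption 1, and changes $\Psi$ by $o(N\log N)$. Theorem 2 thus applies with the same core, without knowledge of the responses or their order.

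## V. Thresholds for Homogeneous Graphs

Let $\bar C=N^{-1}\sum_iC_{ii}$. Call $C$ *homogeneous* if

$$\sum_i\|C_{ii}-\bar C\|_F+\sum_i\big|\operatorname{tr}(\log C)_{ii}-N^{-1}\log\det C\big|=o(N).$$

Both sums vanish on vertex-transitive graphs and on strongly regular graphs.

**Proposition 1.** Let Assumption 1 hold with $C$ homogeneous and $M/\log N\to\mu\in(0,\infty)$. Suppose that $\iota_N=\frac12(\log\det\bar C-N^{-1}\log\det C)$ tends to $\iota$. Then

$$\frac{H(\sigma\mid Y)}{N\log N}\to\max\{1-\mu\iota,\,0\}.$$

The empty set is a stable core if $\mu\iota<1$, and $[N]$ is a stable core if $\mu\iota>1$.

*Proof.* See Appendix D. □

When $\iota>0$, the thresholds $\log N/\iota_N$ for Problems 1 and 2 are

$$M_1^\star=\frac{2\log N}{\log(\mathrm{AM}/\mathrm{GM})},\qquad M_2^\star=\frac{2\log N}{\log\big(1+\operatorname{var}(\tilde h)/\nu^2\big)}.\tag{2}$$

Here AM and GM are the arithmetic and geometric means of the numbers $\tilde h_k^2+\nu^2$, and $\operatorname{var}(\tilde h)$ is the empirical variance of the responses. The next result gives conditions on the graph under which (2) governs the identification of individual nodes.

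**Proposition 2.** Let the following conditions hold:

i. The graph is $d$-regular with $d\to\infty$. For each fixed $k$, the radius-$k$ neighborhoods of all but $o(N)$ nodes are trees.

ii. For each $\beta>0$ there is a $c>0$ such that, for large $N$, every permutation moving at least $\beta N$ nodes maps at least $cNd$ edges to non-edges.

iii. $\mathcal H=g((L-dI)/\sqrt d)$ for a fixed bounded, continuous, positive, strictly decreasing $g$, and $\nu>0$ is fixed. The attacker knows $g$ and $\nu$.

In either problem, suppose that the ratio of $M$ to the threshold in (2) has a finite positive limit. If the limit is below one, every attack identifies $o(N)$ nodes. If it is above one, some attack identifies $N-o(N)$ nodes. Both statements hold with probability $1-o(1)$.

*Proof.* See Appendix D. □

In this setting the averages in (2) converge to integrals against the semicircle law, so the leading constants do not depend on $d$.

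Proper cores also occur. Take a disjoint union of two equally large instances of Proposition 1 with different values of $\iota$. Since $J$ is additive over components, the core between the two thresholds is exactly one component.

## VI. Perfect De-anonymization with an Edge-Sampled Reference

Fix $p\in(0,1)$, $s\in(0,1]$, $\zeta>0$, and $\nu\ge0$, all known to the attacker. The hidden graph is $G(N,p)$, and the reference keeps each of its edges independently with probability $s$. Consider Problem 1 with $\mathcal H=(I+\zeta L)^{-1}$, where $L$ belongs to the hidden graph. Put

$$f(\lambda)=(1+\zeta\lambda)^{-2}+\nu^2,\quad \xi=-\frac{f'(Np)}{f(Np)},\quad \chi=\frac{sp(1-p)^2}{1-sp},\quad M^\star=\frac{4\log N}{\xi^2\chi N}.$$

**Theorem 3.** Let $M/M^\star\to\mu\in(0,\infty)$. If $\mu<1$, every attack identifies $o(N)$ nodes with probability $1-o(1)$. If $\mu>1$, some attack recovers all of $\sigma$ with probability $1-o(1)$.

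*Proof.* See Appendix E. □

For $\nu=0$ this gives

$$M^\star\sim\frac{p(1-sp)}{s(1-p)^2}\,N\log N.$$

For fixed $\nu>0$, it gives $M^\star\asymp N^5\log N$. The constant 4 is the one familiar from Gaussian graph matching [6], [7].

## VII. Conclusions

For well-conditioned Gaussian signals with diffuse correlations, one supermodular maximization gives the leading order of the equivocation. When its solution is stable, it also tells the data holder which nodes stay anonymous. We have not treated strong local correlations or dominant low-rank structure, where Remark 1 shows that the formula must change. Perfect recovery for general graphs and efficient attacks at these thresholds are also left open.

## Appendix A: Proof of Lemma 1

Implied constants here depend only on $\kappa$. We first show that, for any law $P$ and any $K_1$ with spectrum in $[\kappa^{-1},\kappa]$,

$$\mathrm{KL}(P\|\Gamma_{K_0})=O\big(\mathrm{KL}(P\|\Gamma_{K_1})+\|K_1-K_0\|_F^2\big).\tag{3}$$

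Let $\ell=\log(d\Gamma_{K_1}/d\Gamma_{K_0})$ and $\lambda=1/(2\kappa^2)$. The left side of (3) equals $\mathrm{KL}(P\|\Gamma_{K_1})+\mathbb E_P\ell$. The variational formula for relative entropy gives

$$\lambda\mathbb E_P\ell\le\mathrm{KL}(P\|\Gamma_{K_1})+\log\mathbb E_{\Gamma_{K_1}}e^{\lambda\ell}.$$

If $s_j\in[\kappa^{-2},\kappa^2]$ are the eigenvalues of $K_0^{-1}K_1$, the last term is

$$-\tfrac12\sum_j\big[\log(1-\lambda(s_j-1))+\lambda\log s_j\big].$$

Each summand and its derivative vanish at $s_j=1$. The sum is therefore $O(\sum_j(s_j-1)^2)=O(\|K_1-K_0\|_F^2)$, which proves (3). In particular, $\mathrm{KL}(\Gamma_{K_1}\|\Gamma_{K_0})=O(\|K_1-K_0\|_F^2)$.

Define

$$V=\mathbb E\|K-K_0\|_F^2,\quad V_n=\mathbb E\|\mathbb E[K\mid Y_n]-K_0\|_F^2,\quad d_n=\mathbb E\,\mathrm{KL}(P_{y_{n+1}\mid Y_n}\|\Gamma_{K_0}).$$

By the chain rule, we must bound $\sum_{n<m}d_n$. Each $d_n$ is the same constant minus the differential entropy $h(y_{n+1}\mid Y_n)$. By exchangeability, $d_n$ is nondecreasing. By convexity, $d_n=O(V)$ and $V_n$ is nondecreasing.

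Fix $n\ge0$ and $k\ge1$. For $l=1,\dots,k$, draw $K_l$ from the posterior of $K$ given $(Y_n,y_{n+l})$, independently given the signals. Let $P$ be the joint law of $Y_n$ and the $k$ pairs $(y_{n+l},K_l)$. Let $Q$ have the same law of $Y_n$ and the same conditional law of each pair, but make the pairs independent given $Y_n$. The $K_l$ arise from the same kernels under both laws, so

$$\mathrm{KL}(P\|Q)=\sum_{l=0}^{k-1}(d_{n+l}-d_n)\le k(d_{n+k}-d_n).\tag{4}$$

Put $\bar y=k^{-1/2}\sum_ly_{n+l}$, $\widetilde K=k^{-1}\sum_lK_l$, and $\Theta=(Y_n,K_1,\dots,K_k)$. Under $P$, the pair $(Y_n,\bar y)$ has the law of $(Y_n,y_{n+1})$, because all signals share one covariance. Under $Q$, the law of $\bar y$ given $\Theta$ is $\Gamma_{\widetilde K}$. Convexity, (3), and data processing give

$$d_n\le\mathbb E_P\mathrm{KL}(P_{\bar y\mid\Theta}\|\Gamma_{K_0})=O\big(\mathrm{KL}(P\|Q)+\mathbb E_P\|\widetilde K-K_0\|_F^2\big).\tag{5}$$

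Given the signals, the $K_l$ are independent with means $\mathbb E[K\mid Y_n,y_{n+l}]$. Splitting into mean and variance gives $\mathbb E_P\|\widetilde K-K_0\|_F^2\le V_{n+1}+V/k$.

Now sum (5) over $n<m$. The bounds (4) telescope to $O(k^2V)$, so

$$\sum_{n<m}d_n=O(k^2V+mV_m+mV/k).$$

Take $k=\lceil m^{1/3}\rceil$. □

## Appendix B: Proof of Theorem 1

Call an event *negligible* if its probability is at most $N^{-cN}$ for some $c>0$ and all large $N$. Throughout, $M/2\le m\le M$, and

$$\Psi_m(T)=w(T^c)-m\big(J([N])-J(T)\big).$$

We use two standard inequalities. Let $\widehat K$ be the sample covariance of $n$ independent vectors with law $\Gamma_K$, where $\|K\|_2\le\kappa$. The Hanson–Wright inequality [17] gives, for fixed $G$ and some $c=c(\kappa)>0$,

$$\Pr\big(|\langle G,\widehat K-K\rangle|\ge x\big)\le2\exp\Big(-cn\min\Big\{\frac{x^2}{\|G\|_F^2},\frac{x}{\|G\|_2}\Big\}\Big).\tag{6}$$

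For a smooth integrable function $F$ of a standard Gaussian vector and any real $\lambda$, the Maurey–Pisier inequality [18] gives

$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le\mathbb Ee^{2\lambda^2\|\nabla F\|_2^2}.\tag{7}$$

### A. Revealing the Types

Let $\mathbf t$ record the type of the node at each position.

**Lemma 2.** From $Y_m$ one can compute a list of $(\log N)^{O(N)}$ candidates that contains $\mathbf t$ outside a negligible event.

*Proof.* Apply (6) with $x=N\theta$ to the $2^{r^2N}$ block-diagonal sign matrices. Outside a negligible event, the diagonal blocks of the sample covariance differ from those of $C^\sigma$ by at most $N\theta$ in entrywise $\ell_1$ norm. Hence $\mathbf t\in\mathbb Z^{r^2N}$ lies in an $\ell_1$ ball of radius $N\sqrt{\log N}+r^2N$ with a known center. This ball contains $(\log N)^{O(N)}$ integer points. □

Consequently $H(\mathbf t\mid Y)=o(N\log N)$, and we may condition on $\mathbf t$. After a relabeling of positions determined by $\mathbf t$, the permutation $\sigma$ is uniform on the group $\mathfrak G$ of type-preserving permutations. The rest of this appendix works in this *typed model*.

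For $\pi\in\mathfrak G$ we have $\|C_{\pi(i)\pi(i)}-C_{ii}\|_F\le r/\sqrt M$, and hence $\|C^\pi-C\|_F^2=O(N\theta^2)$. Let $\mathfrak G_T$ be the subgroup that fixes $T$ pointwise, and put $H_m(T)=H(\sigma\mid Y_m,\sigma_T)$. It suffices to prove, for arbitrary sequences $W$ and $m$, that

$$H_m(W)=\max_{T\supseteq W}\Psi_m(T)+o(N\log N).\tag{8}$$

### B. The Lower Bound

Given $\sigma_T$, a further relabeling makes $\sigma$ uniform on $\mathfrak G_T$. Applying $n^ke^{-n}\le k!\le n^k$ for $k\le n$ to each type gives $\log|\mathfrak G_T|=w(T^c)-O(N)$.

Put $K_T^0=D+\theta B_T$. This is a direct sum of principal submatrices of $C$, so its spectrum lies in $[\kappa^{-1},\kappa]$. For $\pi\in\mathfrak G_T$,

$$\mathrm{KL}(\Gamma_{C^\pi}\|\Gamma_{K_T^0})=J([N])-J(T)+\sum_{i\notin T}\mathrm{KL}(\Gamma_{C_{ii}}\|\Gamma_{C_{\pi(i)\pi(i)}}),$$

and the last sum is $O(N/M)$. Let $\mathcal D_m(T)$ be the relative entropy of $Y_m$ with respect to $\Gamma_{K_T^0}^{\otimes m}$ when $\sigma$ is uniform on $\mathfrak G_T$. The mutual information between $\sigma$ and $Y_m$ is then $m\,\mathbb E\,\mathrm{KL}(\Gamma_{C^\sigma}\|\Gamma_{K_T^0})-\mathcal D_m(T)$. Therefore

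$$H_m(T)=\Psi_m(T)+\mathcal D_m(T)+O(N).\tag{9}$$

Since $\mathcal D_m(T)\ge0$ and $H_m(W)\ge H_m(T)$ for $T\supseteq W$, the lower bound in (8) follows.

### C. Concentration of the Posterior

Let $\Lambda_m(T)=-\log\Pr(\sigma\mid Y_m,\sigma_T)$, evaluated at the true $\sigma$. Its mean is $H_m(T)$.

**Lemma 3.** For each $\eta>0$, the event $\max_T|\Lambda_m(T)-H_m(T)|\ge\eta N\log N$ is negligible.

*Proof.* Write $u_l=C^{1/2}g_l$ with $g_l$ standard Gaussian, and put $Q_\pi=C^{1/2}(C^\pi)^{-1}C^{1/2}-I$. Then

$$\Lambda_m(T)=\log\sum_{\pi\in\mathfrak G_T}\exp\Big(-\tfrac12\sum_{l\le m}g_l^\top Q_\pi g_l\Big).$$

Its gradient is a convex combination of the gradients of the exponents. Hence

$$\|\nabla\Lambda_m(T)\|_2^2\le Z:=\max_{\pi\in\mathfrak G}\sum_{l\le m}\|Q_\pi g_l\|_2^2.$$

We have $\|Q_\pi\|_2=O(1)$ and $m\|Q_\pi\|_F^2=O(N\log N)$. For a small constant $s_0>0$, the chi-squared moment generating function gives

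$$\mathbb Ee^{s_0Z}\le N!\,e^{O(N\log N)}=e^{O(N\log N)}.$$

By (7) and Jensen's inequality, whenever $2\lambda^2\le s_0$,

$$\mathbb Ee^{\lambda(\Lambda_m(T)-H_m(T))}\le e^{O(\lambda^2N\log N)}.$$

Apply Markov's inequality with a small $\lambda$ of each sign, and take a union bound over the $2^N$ sets $T$. □

### D. Correlation Reveals Identities

The next lemma is deterministic. It is the only step of this proof that uses condition iii.

**Lemma 4.** For $a,\alpha>0$ there is a $\beta>0$ such that the following holds for large $N$. For every $T$ and every symmetric $G$ with $\|G\|_2\le a$, there is a family of maps $\tau:S\to[N]$, each with $S\subseteq T^c$ and $|S|\ge\beta N$, such that every permutation $\pi$ with

$$\langle G,(B-B_T)^\pi\rangle\ge\alpha N$$

extends one of them. The family has size $N^{o(N)}$, uniformly in $G$ and $T$.

*Proof.* Choose $\epsilon=\epsilon_N\to0$ with $\epsilon\ge1/\log N$, so slowly that the blocks of $B$ with norm above $\epsilon$ have total squared norm $o(N)$. Set those blocks to zero. The inner product remains at least $\alpha N/2$.

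Put $F_{ij}=2B_{ij}$ for $j\in T$ and $F_{ij}=B_{ij}$ otherwise. Let $q_i^2=\sum_j\|F_{ij}\|_F^2$, so that $\sum_iq_i^2\le bN$ for a constant $b$. The numbers $x_i=\sum_j\langle G_{\pi(i)\pi(j)},F_{ij}\rangle$ satisfy

$$\sum_{i\notin T}x_i\ge\alpha N/2,\qquad x_i^2\le ra^2q_i^2,$$

where the first inequality uses the symmetry of $G$ and $B$. By Cauchy–Schwarz, at least $2\beta N$ nodes outside $T$ have $x_i\ge\alpha/4$, where $\beta=\alpha^2/(32ra^2b)$.

Let a random set $U$ contain each node independently with probability $\epsilon$, and define

$$X_{iv}=\epsilon^{-1}\sum_{j\in U}\langle G_{v\pi(j)},F_{ij}\rangle.$$

Then $\mathbb EX_{i\pi(i)}=x_i$ and $\sum_i\operatorname{Var}X_{i\pi(i)}\le4\epsilon\|G\|_F^2=o(N)$. By the inequalities of Chebyshev and Markov, some $U$ with $|U|\le2\epsilon N$ gives $X_{i\pi(i)}\ge\alpha/8$ for at least $\beta N$ nodes outside $T$.

The scores $X_{iv}$ depend on $\pi$ only through $\pi_U$. For fixed $i$, they are the traces of the blocks of the product of $G$ with an $rN\times r$ matrix of Frobenius norm at most $q_i/\epsilon$. Hence $\sum_vX_{iv}^2\le ra^2q_i^2/\epsilon^2$. At most $\ell_i=64ra^2q_i^2/(\alpha\epsilon)^2$ positions $v$ therefore have $X_{iv}\ge\alpha/8$.

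To build the family, choose $U$ and $\pi_U$. Then, for each $i\notin T$, either omit $i$ or assign it one of those positions, and keep the maps defined on at least $\beta N$ nodes. By the AM–GM inequality, the number of choices is at most

$$2^NN^{2\epsilon N}\prod_i(1+\ell_i)\le2^NN^{2\epsilon N}\,O(\log^2N)^N=N^{o(N)}.\qquad\square$$

Call $T$ *closed* for $m$ if, for each $\beta>0$, there is a $c>0$ such that, for large $N$,

$$H_m(T)-H_m(T\cup S)\ge cN\log N\quad\text{for all }S\subseteq T^c\text{ with }|S|\ge\beta N.$$

**Lemma 5.** Let $T$ be closed for $m$, and fix $\alpha,\beta>0$.

(a) If $\tau:S\to[N]$ is computed from $(Y_m,\sigma_T)$, with $S\subseteq T^c$ and $|S|\ge\beta N$, then the event $\sigma_S=\tau$ is negligible.

(b) If $G$ is computed from $(Y_m,\sigma_T)$ and takes values in a fixed tame collection, then the event $|\langle G,(B-B_T)^\sigma\rangle|\ge\alpha N$ is negligible.

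The bounds do not depend on how $\tau$ or $G$ is computed.

*Proof.* The posterior probability of the true $\sigma_S$ given $(Y_m,\sigma_T)$ is $\exp(\Lambda_m(T\cup S)-\Lambda_m(T))$. By Lemma 3, outside a negligible event it is at most $N^{-cN/2}$ for all admissible $S$ at once. The event that a guess is correct and has posterior probability at most $N^{-cN/2}$ has probability at most $N^{-cN/2}$. This proves (a).

For (b), clip the eigenvalues of $G$ at a large constant. By tameness, this changes the inner product by at most $\alpha N/2$. Apply Lemma 4, with $\alpha/2$, to the clipped matrix and its negative. Then apply (a) to each of the resulting $N^{o(N)}$ guesses. □

### E. The Upper Bound

Fix $\eta>0$, and let $T\supseteq W$ maximize $H_m(T)+\eta|T|\log N$. Comparing $T$ with $W$ gives

$$H_m(W)\le H_m(T)+\eta N\log N.$$

Comparing $T$ with $T\cup S$ gives $H_m(T)-H_m(T\cup S)\ge\eta|S|\log N$ for $S\subseteq T^c$. Hence $T$ is closed.

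The matrix $G=\mathbb E[(B-B_T)^\sigma\mid Y_m,\sigma_T]$ takes values in a tame collection. Its inner product with $(B-B_T)^\sigma$ is always $O(N)$, so Lemma 5(b) gives

$$\mathbb E\|G\|_F^2=\mathbb E\langle G,(B-B_T)^\sigma\rangle=o(N).$$

Relabel so that $\sigma$ is uniform on $\mathfrak G_T$. Then

$$C^\sigma-K_T^0=(D^\sigma-D)+\theta(B-B_T)^\sigma.$$

Lemma 1, with $K=C^\sigma$ and $K_0=K_T^0$, yields

$$\mathcal D_m(T)=O(m)\big(N/M+\theta^2\,o(N)+m^{-1/3}\theta^2N\big)=o(N\log N).$$

By (9), $H_m(W)\le\Psi_m(T)+(\eta+o(1))N\log N$. Since $\eta$ is arbitrary, (8) follows. □

## Appendix C: Proof of Theorem 2

For any laws $P_1,P_0$ and any event $\mathcal E$, data processing gives

$$P_1(\mathcal E)\le\frac{\mathrm{KL}(P_1\|P_0)+\log2}{\log(1/P_0(\mathcal E))}.$$

By condition iii of the theorem, it therefore suffices to show that each failure event is negligible when $P=\Gamma_C^{\otimes M}$. We apply the results of Appendix B conditionally on $\mathbf t$.

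*Part (a).* By (8) and Definition 2, $T^\star$ is closed for $M$. If an estimator is correct on $\beta N$ nodes outside $T^\star$, then one of its at most $2^N$ restrictions is a correct guess as in Lemma 5(a). A union bound finishes the proof.

*Part (b).* Put $\alpha=\epsilon/9$ and $G^\star=(B_{T^\star})^\sigma$. Let $T_1$ maximize $\Psi_m$. For all $T$,

$$0\le J([N])-J(T)\le\mathrm{KL}(\Gamma_C\|\Gamma_D)=O(N\theta^2),$$

so $|\Psi_m-\Psi|=O(\gamma N\log N)$. By stability, a small $\gamma$ makes $|T_1\triangle T^\star|/N$ as small as we wish. By tameness, a sufficiently small fraction of the block rows of $B$ has total squared norm at most $\alpha N/2$. We can thus fix $\gamma$ so that

$$\|B_{T_1}-B_{T^\star}\|_F^2\le\alpha N.\tag{10}$$

We claim that $(C,T_1,\sigma_{T_1})$ is listed outside a negligible event. By (8), $H_m(\emptyset)-H_m(T_1)=o(N\log N)$. Lemma 3 then shows that the true $\sigma_{T_1}$ has posterior probability at least $N^{-\delta N/2}$ given $(Y_m,\mathbf t)$. By Lemma 2, the true $\mathbf t$ has posterior probability at least $N^{-\delta N/2}$ given $Y_m$. Both statements hold outside negligible events, and multiplying the two bounds proves the claim.

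The list has at most $|\mathcal C|2^NN^{\delta N}\le N^{2\delta N}$ entries. Each listed $G=(B'_T)^\pi$ is a function of $Y_m$ with values in a tame collection. It has zero diagonal blocks, and $\|G\|_2\le\kappa/\theta$. Apply (6) to the remaining signals with $x=\alpha\theta N$, and apply Lemma 5(b) to $T^\star$. This gives

$$|\langle G,\theta^{-1}\widehat C-B^\sigma\rangle|\le\alpha N,\qquad|\langle G,B^\sigma-G^\star\rangle|\le\alpha N,$$

except with probability $N^{-cN}$, where $c$ does not depend on $\delta$. Choose $\delta<c/2$. Both bounds then hold for the whole list outside a negligible event.

Up to a term independent of $G$, the squared selection objective now differs from $\|G-G^\star\|_F^2$ by at most $4\alpha N$. By (10), its minimizer satisfies $\|\widehat G-G^\star\|_F^2\le9\alpha N=\epsilon N$.

*Part (c).* Apply (b) with $\epsilon$ no larger than the value in Definition 1, and use that definition with $\pi=\sigma^{-1}\widehat\sigma$. □

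## Appendix D: Proofs of Propositions 1 and 2

*Proposition 1.* Jensen's inequality gives $\log(v^\top Cv)\ge v^\top(\log C)v$ for every unit vector $v$. Summing over an eigenbasis of $C[T]$ gives

$$\log\det C[T]\ge\sum_{i\in T}\operatorname{tr}(\log C)_{ii}.$$

By homogeneity, $J(T)\le|T|\iota+o(N)$ uniformly in $T$, and $J([N])=N\iota+o(N)$. With (1), this gives

$$\Psi(T)\le|T^c|(1-\mu\iota)\log N+o(N\log N),$$

with equality at $T=\emptyset$ and $T=[N]$. The claims follow from Theorem 1 and Definition 2.

The first formula in (2) is immediate. For the second, $\det C=\nu^{2N}$ and $\det\bar C=\nu^2+\operatorname{var}(\tilde h)$. □

We next record a test for asymmetry. Suppose that $\|(B_T)^\pi-B\|_F^2\le\epsilon N$ with $\epsilon\le1$. Then $\|B-B_T\|_F^2=\|B\|_F^2-\|B_T\|_F^2=O(\sqrt\epsilon N)$, and so $\|B^\pi-B\|_F^2=O(\sqrt\epsilon N)$. Hence, if all members of $\mathcal C$ have the same $B$, the set $[N]$ is asymmetric provided that

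$$\|B^\pi-B\|_F^2\ge c(\beta)N\quad\text{whenever }\pi\text{ moves at least }\beta N\text{ nodes},\tag{11}$$

with $c(\beta)>0$ for each $\beta>0$.

*Proposition 2.* Let $Z=(L-dI)/\sqrt d$. By condition i, all but $o(N)$ nodes have tree neighborhoods of a radius tending to infinity. Call these nodes typical. At typical nodes $i$, counting walks in the $d$-regular tree gives two facts, uniformly in $i$:

- The spectral measure of $Z$ at $e_i$ converges in moments to the semicircle law on $[-2,2]$.
- For each fixed polynomial $q$, we have $\max_{j\ne i}|q(Z)_{ij}|=O(d^{-1/2})$.

Each of the $r^2$ component matrices of $C$ and of $\log C$ has the form $\phi(Z)$ with $\phi$ bounded and continuous. The first fact gives homogeneity and the convergence of $\iota_N$. The limit is positive because $g$ is positive and strictly decreasing. Thus $\theta\asymp1$, and conditions i and ii of Assumption 1 hold.

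Approximate $\phi$ uniformly on $[-2,2]$ by a polynomial $q$. The first fact makes $\|(\phi-q)(Z)e_i\|_2$ small, and the second then gives $\max_{j\ne i}|\phi(Z)_{ij}|\to0$ at typical nodes. The other rows have total squared norm $o(N)$. This proves condition iii of Assumption 1.

It remains to verify (11). Let $\phi=g^2+\nu^2$ and $\eta>0$. Choose a bounded Lipschitz function $\psi$ with $|\psi(\phi(x))-x|\le\eta$ on $[-2,2]$. Every row of $Z$ has norm one, so the first fact gives $\|\psi(\phi(Z))-Z\|_F\le2\eta\sqrt N$ for large $N$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Therefore

$$\|Z^\pi-Z\|_F\le4\eta\sqrt N+\operatorname{Lip}(\psi)\big(\theta\|B^\pi-B\|_F+o(\sqrt N)\big).$$

If $\pi$ moves at least $\beta N$ nodes, condition ii of the proposition makes the left side at least $2\sqrt{cN}$. Taking $\eta=\sqrt c/4$ proves (11). Apply Proposition 1 and Theorem 2 with $\mathcal C=\{C\}$, and let $\beta\to0$ slowly. □

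## Appendix E: Proof of Theorem 3

*Step 1: Typical graphs.* Let $A$ be the centered adjacency matrix of the hidden graph in the reference labeling. Let $R$ be its conditional mean given the reference graph, and put $\Delta=\operatorname{diag}(A\mathbf1)$. The matrix $R$ equals $(1-p)/(1-sp)$ times the centered adjacency matrix of the reference. Thus $\mathbb ER_{ij}^2=\mathbb ER_{ij}A_{ij}=\chi$ for $i\ne j$.

For a permutation $\pi$ moving $k\ge2$ nodes, let $e_\pi$ count the ordered pairs $i\ne j$ with $\{\pi(i),\pi(j)\}\ne\{i,j\}$. Then $e_\pi\ge k(2N-k-2)$. On an event $\mathcal E$ of probability $1-o(1)$, we have

$$\|A\|_2+\|R\|_2=O(\sqrt N),\qquad\|\Delta\|_2=O(\sqrt{N\log N}),$$

and, uniformly in $T$ and $\pi$,

$$\|R_T\|_F^2=\chi|T|^2+o(N^2),\quad\|R-R^\pi\|_F^2\sim2\chi e_\pi,\quad\langle R-R^\pi,A\rangle\sim\chi e_\pi.\tag{12}$$

The norm bounds are standard for bounded independent entries. The first estimate in (12) follows from Hoeffding's inequality and a union bound. The other two quantities depend on at most $kN$ independent pair variables, each with bounded effect. By McDiarmid's inequality, a deviation of $kN^{3/4}$ has probability at most $2e^{-ck\sqrt N}$. This beats the at most $N^k$ choices of $\pi$.

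*Step 2: Linearization.* Rescale the component of each signal along $\mathbf1$, and then the whole signal. This is invertible and commutes with permutations. It turns the covariance into $K=f(L+p\mathbf1\mathbf1^\top)/f(Np)$.

We have $L+p\mathbf1\mathbf1^\top=NpI+\Delta-A$ and $\xi=O(1/N)$. Also $f''/f(Np)=O(\xi/N)$ on $[Np/2,2Np]$. On $\mathcal E$, Taylor's theorem gives

$$K=I+\xi(A-\Delta)+\Xi,\qquad\|\Xi\|_2=O(\xi\log N).\tag{13}$$

In particular, $\|K-I\|_2=o(1)$. Note that $\theta\asymp\xi\sqrt N$ and $M\xi^2N^2\asymp N\log N$.

*Step 3: The unobserved edges.* On $\mathcal E$, let $\Omega$ be $\Delta$ with its entries rounded to multiples of $\sqrt{N/\log N}$, and put $C_\Omega=I+\xi(R-\Omega)$. Off $\mathcal E$, let $\Omega$ be a special symbol and replace the signals by white noise. This changes probabilities by $o(1)$.

Let $\mathcal C$ contain the $(\log N)^{O(N)}$ matrices $C_\Omega$ allowed by the bound on $\|\Delta\|_2$. On $\mathcal E$, they satisfy Assumption 1 with the same $B=\xi R/\theta$. By (13),

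$$\|K-C_\Omega-\xi(A-R)\|_F^2=o(\xi^2N^2),\qquad\|K-C_\Omega\|_F^2=O(\xi^2N^2).\tag{14}$$

Write $\mathbf u$ for the labeled signals. The entries $A_{ij}$, $i<j$, are independent given $R$. Pinsker's inequality and the superadditivity of mutual information for independent inputs give

$$\mathbb E\|\mathbb E[A\mid\mathbf u,\Omega,R]-R\|_F^2\le I(A;\mathbf u,\Omega\mid R)\le H(\Omega)+O(M\xi^2N^2)=O(N\log N).$$

The second inequality uses (3) and (14). Now apply Lemma 1 conditionally on $(R,\Omega)$ with $K_0=C_\Omega$. By (14) and the last display,

$$\mathbb E\big[\mathbf1_{\mathcal E}\,\mathrm{KL}(P_{\mathbf u\mid R,\Omega}\|\Gamma_{C_\Omega}^{\otimes M})\big]=o(M\xi^2N^2)=o(N\log N).$$

By Markov's inequality, condition iii of Theorem 2 holds, with a common rate, on a set of values $(R,\Omega)$ of probability $1-o(1)$.

*Step 4: The core.* Since $\|C_\Omega-I\|_2=o(1)$, expanding the log-determinant gives $J(T)=(\frac14+o(1))\xi^2\|R_T\|_F^2$. There are $O(\log N)$ types, so (1) holds. With $t=|T|/N$, (12) gives

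$$\frac{\Psi(T)}{N\log N}=(1-t)-\mu(1-t^2)+o(1).$$

The limit is convex in $t$, with values $1-\mu$ at $t=0$ and $0$ at $t=1$. For $\mu<1$, the empty set is a stable core, and Theorem 2(a) proves the first claim.

For $\mu>1$, the set $[N]$ is a stable core, and (12) implies (11). Fix $\beta>0$ with $\mu(1-2\beta)>1$. Theorem 2(c) gives an estimate $\widehat\sigma$ with at most $\beta N$ errors, with probability $1-o(1)$.

*Step 5: Removing the remaining errors.* Among the permutations that differ from $\widehat\sigma$ on at most $\beta N$ nodes, choose one that maximizes the inner product of the permuted $R$ with the sample covariance of all signals. It suffices to show that $\sigma$ beats every other permutation within distance $2\beta N$ of itself.

Work in the reference labeling and condition on graphs in $\mathcal E$. Let $\pi$ move $k$ nodes, where $2\le k\le2\beta N$, and put $X=R-R^\pi$. This matrix has zero diagonal and rank at most $2k$. Hence

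$$|\langle X,\Xi\rangle|\le\sqrt{2k}\,\|X\|_F\|\Xi\|_2=o(\xi e_\pi),$$

and (12) and (13) give $\langle X,K\rangle\sim\xi\chi e_\pi$. Since $\xi\|X\|_2=o(1)$, the Chernoff bound with parameter $\xi/4$ gives

$$\begin{aligned}\Pr\Big(\sum_{m}u_m^\top Xu_m\le0\Big)&\le\det\big(I+\tfrac\xi2K^{1/2}XK^{1/2}\big)^{-M/2}\\&=\exp\Big(-M\Big[\tfrac\xi4\langle X,K\rangle-(1+o(1))\tfrac{\xi^2}{16}\|X\|_F^2\Big]\Big)\\&=\exp\big(-(1+o(1))M\xi^2\chi e_\pi/8\big).\end{aligned}$$

As $e_\pi\ge2kN(1-2\beta)$, this is at most $N^{-(\mu(1-2\beta)+o(1))k}$. Summing over the at most $N^k$ permutations for each $k\ge2$ gives $o(1)$. □
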